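# A Short Proof of Minimality for Inferred State Machines with Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular inference constructs an automaton from observations of accepted and rejected words. Berg, Jonsson, and Raffelt adapted it to machines whose input symbols carry boolean parameters. Their main theorem says that the inferred machine is minimal, in its states and in its guards, among the expanded machines that agree with the observations. We give a short, self-contained proof. The idea is that both kinds of minimality follow from one fact: words which the observations distinguish cannot lead to the same state. The proof also bounds the number of transitions without the original assumption that the two machines have equally many states, and it isolates a degenerate case in which one clause of the theorem needs a proviso. The same reasoning gives query bounds in terms of the symbolic size of the machine.

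## 1 Introduction

Angluin's algorithm [Ang87] infers a finite automaton from two kinds of queries. A membership query asks whether a word is accepted. An equivalence query proposes a hypothesis, which is either confirmed or refuted by a counterexample. The cost grows with the size of the alphabet, which is an obstacle when symbols are protocol messages with many parameters.

Berg, Jonsson, and Raffelt [BJR06] therefore explore only a few symbols from each state, and generalize from these by means of guards. Their main result, Theorem 3 of [BJR06], says that this creates no unnecessary states and no unnecessary tests of parameters. It is stated there without proof, as an analogue of Theorem 1 of [Ang87], and we know of no published proof.

The closest argument is thus Angluin's, which the recent Lean formalization [MA26] also follows. It first shows, by two inductions, that the hypothesis agrees with the table of observations. It then assigns a row to each state of a competing automaton, using a set of suffixes common to all rows, and builds an isomorphism. The tables of [BJR06] have no common set of suffixes, may omit most symbols, and carry guards in addition.

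None of these steps needs to be generalized. We send the state that the competitor reaches on a word to the class of that word, and never run the hypothesis at all. The only tool is the easy half of the Myhill–Nerode theorem: distinguishable words reach different states. Its use for partial observations is well known, and is the basis of the apartness approach of Vaandrager et al. [VGRW22, Lemma 2.7]. Our point is that it also settles the guards. We obtain the following.

1. A direct proof of the minimality theorem, with the bound on transitions extended to competitors with any number of states.
2. Short proofs of query bounds. We derive the bound of [BJR06] on equivalence queries for their algorithm, and bound both kinds of queries for a simpler algorithm.

*Organization.* Section 2 recalls observation tables. Section 3 defines parameterized systems and proves the theorem. Section 4, on which that proof does not depend, treats query complexity. Section 5 concludes.

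## 2 Tables for Finite Automata

The definitions in this section and the next are those of [BJR06].

Fix a finite nonempty alphabet $\Sigma$. An *observation table* $\mathcal T$ has a finite, nonempty, prefix-closed set $Dom(\mathcal T)\subseteq\Sigma^*$ of *prefixes*. Each prefix $u$ has its own set of *suffixes*, which includes $\varepsilon$, and a value $\mathcal T(u)(v)\in\{+,-\}$ for each such suffix $v$. We then call $(u,v)$ an *entry*. A prefix $u$ is *short* if $ua\in Dom(\mathcal T)$ for some $a\in\Sigma$. Write $u\approx u'$ if $\mathcal T(u)$ and $\mathcal T(u')$ agree on their common suffixes. The table is

- *partitioned* if $\approx$ is an equivalence relation, whose classes we write $[u]$;
- *closed* if for each entry $(u,v)$ there is an entry $(u',v)$ with $u'$ short and $u'\approx u$;
- *suffix-closed* if $(ua,v)$ is an entry whenever $(u,av)$ is an entry and $u$ is short;
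- *consistent* if $u\approx u'$ and $ua,u'a\in Dom(\mathcal T)$ imply $ua\approx u'a$.

A deterministic automaton is *conformant* with $\mathcal T$ if, for each entry $(u,v)$, it accepts $uv$ exactly when $\mathcal T(u)(v)=+$. Let $\rho(u)$ be the state which such an automaton reaches on $u$. For prefixes $u,u'$ we have

$$\rho(u)=\rho(u')\quad\text{implies}\quad u\approx u', \tag{1}$$

because the automaton then gives the same answer on $uv$ and $u'v$ for every $v$.

## 3 Minimality of Parameterized Systems

Let $Act$ be a finite nonempty set of *actions*, each with an arity. From now on, $\Sigma$ consists of the symbols $\alpha(d_1,\dots,d_j)$, where $\alpha$ has arity $j$ and each $d_i\in\{0,1\}$. A *guard* for $\alpha$ is a conjunction of literals $p_i$ or $\neg p_i$ over the parameters of $\alpha$. We identify it with its set of literals, the empty conjunction being *true*. A guard *tests* $i$ if it contains $p_i$ or $\neg p_i$. The *guarded action* $(\alpha,g)$ *covers* the $\alpha$-symbols whose parameters satisfy $g$.

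**Definition 1.** A *parameterized system* $(Q,\longrightarrow,q_0,F)$ has a finite set $Q$ of states, an initial state $q_0$, a set $F$ of accepting states, and transitions $q\xrightarrow{\alpha,g}q'$, such that each symbol is covered by exactly one transition from each state. It is *expanded* if, for each $q$ and $\alpha$, all $\alpha$-transitions from $q$ test the same indices. □

Such a system is a deterministic automaton over $\Sigma$, so (1) applies to it.

A *labeling function* $\gamma$ for $\mathcal T$ assigns to each $ua\in Dom(\mathcal T)$ a guarded action $\gamma_u(a)$ that covers $a$, called a *label at* $u$. The distinct labels at each short prefix must partition $\Sigma$. A *witnessing pair* for $u,\alpha,i$ consists of two prefixes $ub\not\approx ub'$, where $b,b'$ are $\alpha$-symbols that differ only in parameter $i$.

**Definition 2.** The labeling function $\gamma$ is *guard-consistent* if $ua\approx u'a'$ whenever $u\approx u'$ and some symbol is covered by both $\gamma_u(a)$ and $\gamma_{u'}(a')$. It is *well-witnessed* if, for each label $(\alpha,g)$ at a prefix $u$,

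- (W1) there is a witnessing pair for $u,\alpha,i$ for every $i$ that $g$ tests, and
- (W2) unless $g$ is *true*, one such pair has a member whose last symbol satisfies $g$. □

**Definition 3.** Let $\mathcal T$ be partitioned, closed, and consistent, and let $\gamma$ be guard-consistent. Choose a short prefix in each class, and call it *principal*. The *hypothesis* $\mathcal H=(Q,\longrightarrow,q_0,F)$ has

- the classes of $\approx$ as states, with $q_0=[\varepsilon]$ and $F=\{[u]:\mathcal T(u)(\varepsilon)=+\}$;
- the transition $[u]\xrightarrow{\gamma_u(a)}[ua]$ for each $ua\in Dom(\mathcal T)$ with $u$ principal. □

Closedness provides the principal prefixes, and guard-consistency makes $\mathcal H$ deterministic. We can now state and prove the main theorem.

**Theorem 1 (cf. [BJR06, Theorem 3]).** *Let $\mathcal H$ be the hypothesis of a partitioned, closed, consistent, and suffix-closed table $\mathcal T$ with a guard-consistent, well-witnessed labeling function. Let $\mathcal P=(R,\longrightarrow,r_0,G)$ be an expanded parameterized system conformant with $\mathcal T$. Then $|R|\ge|Q|$, and there is a surjection $h:R\to Q$ such that*

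- *(a) $h(r_0)=q_0$;*
- *(b) $r\in G$ iff $h(r)\in F$, except in the case where $|Q|=1$ and $\emptyset\ne G\ne R$;*
- *(c) if $|R|=|Q|$, then for each $r\in R$ and each transition $h(r)\xrightarrow{\alpha,g}q'$ of $\mathcal H$, there is a transition $r\xrightarrow{\alpha,g'}r'$ of $\mathcal P$ with $h(r')=q'$ and $g'\Rightarrow g$.*

*Moreover, whatever the size of $R$, the hypothesis has at most as many transitions as $\mathcal P$.*

*Proof.* Let $\rho(u)$ be the state that $\mathcal P$ reaches on $u$.

*States.* By (1), the rule
$$h(\rho(u))=[u]\qquad(u\in Dom(\mathcal T))$$
defines a map from a subset of $R$ onto $Q$. It satisfies (a). It also preserves acceptance status, since $\rho(u)\in G$ iff $\mathcal T(u)(\varepsilon)=+$. Send each remaining state of $R$ to a state of $Q$ with the same acceptance status if there is one, and to $q_0$ otherwise.

*Transitions.* Consider a transition $[u]\xrightarrow{\alpha,g}[ua]$ of $\mathcal H$, where $u$ is principal and $\gamma_u(a)=(\alpha,g)$. Match it with the transition $\rho(u)\xrightarrow{\alpha,g'}\rho(ua)$ that $\mathcal P$ takes on $a$. Suppose that $g$ tests $i$. By (W1) and (1), two $\alpha$-symbols that differ only in parameter $i$ lead from $\rho(u)$ to different states. Hence some $\alpha$-transition from $\rho(u)$ tests $i$, and since $\mathcal P$ is expanded, so does $g'$. The literal has the same sign in $g$ and $g'$, because $a$ satisfies both. Thus $g'\Rightarrow g$.

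If $|R|=|Q|$, then $h$ is a bijection, so $\rho(u)$ is the only state mapped to $[u]$. This proves (c). For any $R$, the matching is injective: from the transition of $\mathcal P$ we recover $[u]$ and $[ua]$ by applying $h$, and we recover $(\alpha,g)$ as the only label at $u$ that overlaps $(\alpha,g')$. This proves the last claim.

*Acceptance.* If all states of $\mathcal P$ have the same status, then $q_0$ has it too, and (b) holds. It remains to show that both statuses occur in $Q$ when $|Q|\ge2$. In that case both signs occur in $\mathcal T$. For either sign, take an entry $(u,v)$ of that sign with $v$ shortest. By closedness we may take $u$ short. If $v=av'$, then $(ua,v')$ is an entry by suffix-closedness, and it has the same sign by conformance, contrary to the choice of $v$. So $v=\varepsilon$, and $[u]$ has the required status. □

*The exception in (b).* The statement in [BJR06] has no such exception, but no strength is lost. As printed, their Definition 5 demands (W2) of every guard, which rules out the guard *true*. On that reading the table contains a witnessing pair, so $|Q|\ge2$ and Theorem 1 gives their statement in full.

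Their algorithm does use the guard *true*, which is why Definition 2 admits it. The exceptional case can then occur. Take a single action $\alpha$ of arity 0, and the table whose only entries are $(\varepsilon,\varepsilon)$ and $(\alpha,\varepsilon)$, both positive. Let $\mathcal P$ accept exactly $\varepsilon$ and $\alpha$. Here, as in every instance of the exceptional case, no map can preserve acceptance, since accepting and rejecting states must have the same image.

## 4 Algorithms and Query Complexity

Let the target language $L$ be accepted by an expanded system $\mathcal P$ with $n$ states and $m$ transitions, and define $\rho$ as before. Let $c\ge2$ bound the lengths of counterexamples, let $k\ge2$ bound the arities, and put
$$B=n+m-n|Act|\le m .$$
The estimates in [BJR06] are $B$ equivalence queries and $O(cmn)$ membership queries.

*The original algorithm.* The algorithm in Section 4 of [BJR06] builds its hypotheses from labeled tables as in Theorem 1, whose entries agree with $L$. It never deletes entries, it changes the labels at a prefix only by splitting them, and it adds each counterexample to $Dom(\mathcal T)$.

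**Corollary 1.** *Any algorithm with these properties asks at most $B$ equivalence queries.*

*Proof.* By guard-consistency, the state to which a hypothesis moves on a given symbol does not depend on the choice of principal prefixes. In particular, it moves from $[u]$ to $[ua]$ on $a$ for every $ua\in Dom(\mathcal T)$. It therefore classifies all prefixes correctly, including earlier counterexamples, so successive hypotheses accept different languages. Since inequivalent prefixes remain inequivalent, we may also assume that principal prefixes remain principal.

Give a state with $t$ outgoing transitions the weight $1+t-|Act|\ge1$. The total weight of $\mathcal P$ is $B$. The proof of Theorem 1 injects the states of a hypothesis, together with their outgoing transitions, into $\mathcal P$. So each hypothesis has total weight between $1$ and $B$.

From one hypothesis to the next, the weight strictly increases unless the principal prefixes and their labels are unchanged. In that case the targets of transitions would be unchanged too, since old prefixes that are equivalent in the new table were equivalent in the old one. The two hypotheses would then accept the same language, a contradiction. □

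*A simpler algorithm.* We do not reprove the membership estimate for the original algorithm. Instead we give an algorithm that is easier to analyze, assembled from known ideas. The binary search along a counterexample is due to Rivest and Schapire [RS93], and its use here was suggested in [BJR06]. The choice between adding a state and refining the symbols follows work on alphabet abstraction [HSM11, IHS13]; see also [AD18]. The binary search for a relevant parameter appears in [BHL95] and [BJR06].

The algorithm keeps sets $S$ and $E$ of words, both initially $\{\varepsilon\}$. For each $u\in S$ and each action $\alpha$ it keeps a set $I(u,\alpha)$ of indices, initially empty. For an $\alpha$-symbol $a$, let $a^u$ be $a$ with all parameters outside $I(u,\alpha)$ set to 0. The *row* of a word $w$ is $\{v\in E:wv\in L\}$. Two words are *separated* if exactly one of them is in $L$. The following steps are repeated.

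1. While some word $ua^u$ with $u\in S$ has a row different from those of all words in $S$, add it to $S$.
2. Let $\delta(u,a)$ be the word in $S$ with the same row as $ua^u$. Submit the automaton with states $S$, initial state $\varepsilon$, accepting states $S\cap L$, and transition function $\delta$. This is an expanded system, with one $\alpha$-transition from $u$ for each assignment to the parameters in $I(u,\alpha)$. Stop if it is correct.
3. Given a counterexample $a_1\cdots a_\ell$, let $u_j\in S$ be the state reached on $a_1\cdots a_j$, and put $w_j=u_ja_{j+1}\cdots a_\ell$. Then $w_0$ and $w_\ell$ are separated. By binary search, find two consecutive words in this sequence that are separated. They have the form $uav$ and $\delta(u,a)v$, where $u\in S$ and $a$ is, say, an $\alpha$-symbol. Query $ua^uv$, which is separated from one of them.
   - If it is separated from $\delta(u,a)v$, add $v$ to $E$.
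   - If it is separated from $uav$, transform $a$ into $a^u$ by zeroing one parameter at a time. By binary search, find consecutive symbols $b,b'$ such that $ubv$ and $ub'v$ are separated. They differ at a single index $i\notin I(u,\alpha)$. Add $i$ to $I(u,\alpha)$.

Let $s$ be the number of triples $(r,\alpha,i)$ such that the $\alpha$-transitions of $\mathcal P$ from $r$ test $i$. If these transitions test $j$ indices, there are at least $2^j\ge j+1$ of them. Hence $s\le m-n|Act|$.

**Theorem 2.** *This algorithm infers $L$ with at most $n+s\le B$ equivalence queries and $O(mn+(n+s)\log c+s\log k)$ membership queries.*

*Proof.* The words in $S$ always have distinct rows, so $\rho$ is injective on $S$ and $|S|\le n$. After the first case of step 3, the row of $ua^u$ differs from those of all words in $S$, so $S$ grows. This case thus occurs at most $n-1$ times, and $|E|\le n$. In the second case $\rho(ub)\ne\rho(ub')$, so the $\alpha$-transitions from $\rho(u)$ test the new index $i$. This case thus occurs at most $s$ times. Counting the final query, there are at most $n+s$ equivalence queries.

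Rows are needed only for $\varepsilon$ and for words of the form $ua^u$, and a word of this form keeps it as the sets $I(u,\alpha)$ grow. Since the $\alpha$-transitions from $\rho(u)$ test every index in $I(u,\alpha)$, the number of words of this form is $\sum_{u,\alpha}2^{|I(u,\alpha)|}\le m$. With answers stored, the rows cost at most $(m+1)n$ queries. Each counterexample costs $O(\log c)$ queries, and the second case costs a further $O(\log k)$. □

For bounded arity this is within $O(cmn)$. The count in [BJR06] leaves out the search for a splitting parameter, and some dependence on $k$ is unavoidable. To see this, take one action of arity $k$, and let $L_i$ consist of the words whose last symbol has parameter $i$ equal to 1. Here $n=2$ and $m=B=4$. While $t\ge2$ indices remain possible, an adversary can keep at least $\lfloor t/2\rfloor$ of them after any query. It answers a membership query by majority. It answers an equivalence query with a one-symbol counterexample that has value 1 at exactly $\lfloor t/2\rfloor$ of the remaining indices. So at least $\lfloor\log_2k\rfloor$ queries are needed in total.

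## 5 Conclusions

The minimality theorem of Berg, Jonsson, and Raffelt follows from two applications of (1). Applied to arbitrary prefixes, it defines the map between states. Applied to witnessing pairs, it forces every literal of an inferred guard to occur in the matching guard of any expanded conformant system. Consistency and (W2) are never used, and suffix-closedness matters only for states that no prefix reaches. Because the comparison of transitions does not require equally many states, it applies to intermediate hypotheses as well, and so also yields the bound on equivalence queries.

## References

[AD18] Argyros, G., D'Antoni, L.: The learnability of symbolic automata. In: Proc. CAV 2018. Springer (2018)

[Ang87] Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75** (1987) 87–106

[BHL95] Blum, A., Hellerstein, L., Littlestone, N.: Learning in the presence of finitely or infinitely many irrelevant attributes. Journal of Computer and System Sciences **50** (1995) 32–40

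[BJR06] Berg, T., Jonsson, B., Raffelt, H.: Regular inference for state machines with parameters. In: Proc. FASE 2006. Springer (2006)

[HSM11] Howar, F., Steffen, B., Merten, M.: Automata learning with automated alphabet abstraction refinement. In: Proc. VMCAI 2011. Springer (2011)

[IHS13] Isberner, M., Howar, F., Steffen, B.: Inferring automata with state-local alphabet abstractions. In: Proc. NASA Formal Methods 2013. Springer (2013)

[MA26] Mascherbauer, D., Aichernig, B.K.: A verified implementation of the L\*-algorithm in Lean. arXiv:2611.36474 (2026)

[RS93] Rivest, R., Schapire, R.: Inference of finite automata using homing sequences. Information and Computation **103** (1993) 299–347

[VGRW22] Vaandrager, F., Garhewal, B., Rot, J., Wißmann, T.: A new approach for active automata learning based on apartness. In: Proc. TACAS 2022. Springer (2022). arXiv:2107.05419
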